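# Random Walk 2-Armed Bandits: The Optimal Regret up to $o(\sqrt T)$ and the Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the two-armed bandit in which one arm pays the position of a simple random walk, the other pays zero, and regret is taken against a clairvoyant oracle. Cesari, Colomboni, Paravalos and Singal placed the optimal expected regret between $\Omega(\sqrt T)$ and $\widetilde O(T^{5/6})$. We determine it up to an additive $O(\sqrt T/(\ln T)^{4/5})$, which is less than the expected cost of one blind pull in the last round. The expansion begins with $\sqrt{T/2\pi}\,(\ln^2T-5\ln T\ln\ln T)$. We also find the exact price of not knowing $T$. A stationary policy exceeds the optimum by $(\kappa+o(1))\sqrt{T/2\pi}\,(\ln T)^{-2/3}$, where $\kappa$ is an explicit integral of the entropy of the heat kernel on the circle, and no policy that ignores the horizon achieves a smaller constant.

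## 1 Setting

The model is that of Cesari, Colomboni, Paravalos and Singal [1]. Let $(X_t)_{t\ge0}$ be a simple symmetric random walk on $\mathbb Z$ with $X_0=0$.

**Online Protocol.** In round $t=1,\dots,T$, the learner selects $A_t\in\{0,1\}$ and receives $Y_t=A_tX_t$. A round with $A_t=1$ is a *probe*.

**Information Structure.** A policy selects $A_t$ from the earlier actions and rewards, possibly at random. It may also depend on $T$. A policy that does not is called *anytime*.

**Oracle and regret.** The oracle earns $(X_t)_+$ in round $t$. The regret and its optimal expected value are
$$R_T:=\sum_{t=1}^T\big((X_t)_+-A_tX_t\big),\qquad V_T:=\inf_\pi\mathbb E[R_T].$$
Throughout, $L:=\ln T$, and $C,c_0$ are positive absolute constants that may change from line to line.

## 2 Challenges

The Shivgorithm of [1] responds to a negative observation $-x$ by waiting for order $x^2/\ln T$ rounds. Theorem 3.1 of [1] bounds its regret by $\widetilde O(T^{5/6})$, and the same paper notes that $V_T=\Omega(\sqrt T)$.

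The closest other work is that of Slivkins and Upfal [2], on $k$ arms that move with volatility $\sigma$ in a bounded interval. When a pull reveals the state and $k$ is not too large, they determine the steady-state regret to be of order $k\sigma^2$ up to logarithms. Taking $\sigma=T^{-1/2}$ and rescaling suggests the exponent $1/2$ for our problem, though not the logarithms or constants.

Reaching accuracy $o(\sqrt T)$ raises two further difficulties.

1. **Every depth matters.** Each fixed level is visited $\Theta(\sqrt T)$ times in expectation. We therefore need an exact solution of an undiscounted Bellman equation for a null recurrent walk, together with its behavior at infinity.
2. **The last probe matters.** A probe near time $T$ typically costs $\Theta(\sqrt T)$. A learner who knows $T$ can stretch its last waiting periods to push one probe past the horizon. This is a separate control problem, involving about $L^{1/3}$ probes.

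The quadratic waiting rule and the split of regret into probing and waiting costs come from [1]. Bellman equations whose action is the next observation time are standard in control with costly observations [3, 4]. A gap between fixed-horizon and anytime regret is known for two adversarial experts, where it appears in the leading constant [5]. Our other tools are classical: sub- and supersolutions, Doob and Girsanov changes of measure, and the duality between the exponential function and entropy.

## 3 Algorithm

Call $Z_t:=-X_t$ the *depth*, and regard time $0$ as a probe. The rounds after one probe, up to and including the next, form a *cycle*. Its length is the *gap*.

Let $(S_w)$ be a simple random walk from $0$, and put
$$P^wf(x):=\mathbb Ef(x+S_w),\qquad \Delta_wf:=P^wf-f,$$
$$m_s(x):=\mathbb E(S_s-x)_+,\qquad \mu(x,w):=\sum_{s=1}^w m_s(x),\qquad c(x,w):=x+\mu(x,w).$$
After depth $x$ is observed, $w$ safe rounds have expected regret $\mu(x,w)$. Since $\mathbb E(x-S_w)_+=x+m_w(x)$, a cycle with gap $w$ has expected regret $c(x,w)$.

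The set $\mathcal W(x)$ of *admissible* gaps is $\{1\}$ for $x\le0$. For $x\ge1$ it is
$$\mathcal W(x):=\{w\ge1:\ (w-1-s)\,m_s(x)\le x\ \text{ for all }1\le s<w\},$$
which is a finite initial segment of the positive integers.

For $x>0$, define $u=u(x)>0$ and $G$ by
$$u+5\ln u=4\ln x-\ln(2\pi),\qquad G(u):=\frac{u^2}4+\frac{5u}4-\frac{45}8\ln u. \tag{1}$$
Proposition 5.4 shows that exactly one pair $g:\mathbb Z\to\mathbb R$, $\lambda\in\mathbb R$ satisfies
$$\min_{w\in\mathcal W(x)}\{c(x,w)-\Delta_wg(x)\}=0\qquad(x\in\mathbb Z), \tag{2}$$
with $g=0$ on $\{x\le0\}$ and $g(x)=x\,(G(u(x))+\lambda+o(1))$ as $x\to\infty$.

Let $w^\star(x)$ be the smallest minimizer in (2). We also consider the explicit rule $w^\circ(x):=\lceil x^2/u(x)\rceil$ for $x\ge1$, with $w^\circ(x):=1$ for $x\le0$.

> **Algorithm: Stationary Probing**
>
> **Input:** a gap function $w(\cdot)$. Set `next` $\leftarrow1$.
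>
> For $t=1,2,\dots$:
> 1. If $t=$ `next`, probe and set `next` $\leftarrow t+w(-X_t)$.
> 2. Otherwise, play the safe arm.

Finally, define
$$\theta_s(t):=\sum_{k\in\mathbb Z}\frac{e^{-(t-k)^2/(2s)}}{\sqrt{2\pi s}},\qquad H(s):=\int_0^1\theta_s\ln\theta_s\,dt,\qquad \kappa:=\int_0^\infty H(2t^3/3)\,dt .$$
We have $\theta_s\le1+s^{-1/2}$, and Poisson summation gives $\theta_s=1+O(e^{-s})$ for $s\ge1$. By Jensen's inequality, $H$ is positive and nonincreasing. Hence $0<\kappa<\infty$.

**Theorem 3.1.** *Let $U$ solve $U+5\ln U=2\ln T+\ln(2/\pi)-2\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant, and set*
$$B_T:=\sqrt{\frac T{2\pi}}\left(\frac{U^2}4+\frac{5U}4-\frac{45}8\ln U+\lambda+\frac{\pi^2}6-\frac12\right).$$

*(a) The optimal expected regret is*
$$V_T=B_T-\kappa\sqrt{\frac T{2\pi}}\,L^{-2/3}+O\big(\sqrt T\,L^{-4/5}\big).$$

*(b) Stationary Probing with $w^\star$ has $\mathbb E[R_T]=B_T+O(\sqrt T\,L^{-4/5})$.*

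*(c) Every anytime policy satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]-V_T}{\sqrt{T/2\pi}\;L^{-2/3}}\ge\kappa .$$
*For the policy in (b), this ratio converges to $\kappa$.*

*(d) Stationary Probing with $w^\circ$ has $\mathbb E[R_T]=V_T+O(\sqrt T)$.*

Expanding $U$ in terms of $L$ gives, in particular,
$$V_T=\sqrt{\frac T{2\pi}}\Big(L^2-5L\ln L+\big(\tfrac52-2\gamma_{\rm E}-\ln(16\pi)\big)L+O(\ln^2L)\Big).$$

The proof writes the regret as a potential term common to all policies, a nonnegative slack, and a terminal term. We evaluate the first and the last, and then derive the upper and lower bounds.

### 3.1 Regret Decomposition

Suppose depth $x$ has just been observed and $r$ rounds remain. Let $V(x,r)$ be the optimal expected regret over these rounds, and $J(x,r)$ the expected regret of $w^\star$. Conditioning on the random seed shows that lower bounds need only be proved for deterministic policies. Such a policy fixes each gap at the start of its cycle.

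For $f:\mathbb Z\to\mathbb R$, put
$$\delta_f(x,w):=c(x,w)-\Delta_wf(x),\qquad h_f(x,a):=\mu(x,a)-\Delta_af(x).$$

**Lemma 3.2.** *Run a deterministic policy from $Z_0=x$ for $r$ rounds, with probe times $\tau_k$ and gaps $w_k=\tau_{k+1}-\tau_k$. Let $\tau\le r$ be a probe time that is a stopping time of the observations. Then*
$$\mathbb E[R_r]=\Delta_rf(x)+\mathbb E\sum_{\tau_k<\tau}\delta_f(Z_{\tau_k},w_k)+\mathbb E\big[R_r-R_\tau-\Delta_{r-\tau}f(Z_\tau)\big].$$
*The last probe time in $[0,r]$ is such a stopping time, and for it the final term is $\mathbb E\,h_f(Z_\tau,r-\tau)$.*

*Proof.* By the Markov property, $\mathbb ER_\tau=\mathbb E\sum_{\tau_k<\tau}c(Z_{\tau_k},w_k)$ and
$$\mathbb E\sum_{\tau_k<\tau}\Delta_{w_k}f(Z_{\tau_k})=\mathbb Ef(Z_\tau)-f(x)=\Delta_rf(x)-\mathbb E\Delta_{r-\tau}f(Z_\tau).$$
Substitute $c=\delta_f+\Delta_wf$. The last assertion holds because the next gap is known at each probe. ∎

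**Lemma 3.3.** *For every horizon, some optimal policy uses only admissible gaps, its final gap ending one round after the horizon. Moreover, $\delta_g(x,w)\ge0$ for all $x\in\mathbb Z$ and all $w\ge1$.*

*Proof.* Let $w\notin\mathcal W(x)$. The $w-1$ safe rounds can be replaced by a plan that contains a probe and has nonnegative expected reward:

- If $x\le0$, probe in the first round.
- If $x\ge1$, choose $s$ violating admissibility and probe in round $s$. If the reward is positive, keep probing through round $w-1$. The expected reward is $-x+(w-1-s)m_s(x)>0$.

Hence the smallest optimal gap in the finite-horizon dynamic program is always admissible.

For the second claim, use induction on $w$. Admissible gaps are covered by (2). For any other gap, follow the plan above with a probe in round $w$. The expected regret is at most $c(x,w)$. All the resulting cycles are shorter than $w$, so by Lemma 3.2 and induction the expected regret is at least $\Delta_wg(x)$. ∎

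#### The potential term

**Proposition 3.4.** $\mathbb Eg(Z_T)=B_T+\frac12\sqrt{T/2\pi}+O(\sqrt T/L)$.

*Proof.* By Proposition 5.4, $g(x)=x(G(u)+\lambda)+O(x/u)$ for $x\ge1$. The remainder contributes $O(\sqrt T/L)$. The main term has total variation $O(\sqrt TL^3)$ on $[1,L\sqrt T]$. By the Berry–Esseen and Hoeffding inequalities, replacing $Z_T$ by a Gaussian of variance $T$ therefore costs $O(L^3)$. We are left with
$$\sqrt{T/2\pi}\;\mathbb E\big[(G(u(\sqrt T\xi))+\lambda)\,\mathbb I\{\sqrt T\xi\ge1\}\big],$$
where $\xi$ has density $te^{-t^2/2}$ on $(0,\infty)$.

The variable $\ln\xi$ has mean $(\ln2-\gamma_{\rm E})/2$, variance $\pi^2/24$ and exponential tails. Also $U=u(\sqrt Te^{\mathbb E\ln\xi})$, and the second derivative of $G(u(x))$ with respect to $\ln x$ is $8+O(1/u)$. Taylor expansion on $\{|\ln\xi|\le L/4\}$ evaluates the expectation as $G(U)+\lambda+\pi^2/6+O(1/L)$. ∎

#### The terminal term

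For large $x$, write
$$\varepsilon:=2/u(x),\qquad \ell:=\ln(1/\varepsilon).$$
The notation $O^*$ hides a fixed power of $\ell$. The next proposition is proved in Section 5.2.

**Proposition 3.5.** *As $x\to\infty$, uniformly over integers $r$ with $y:=r\,u(x)/x^2\in[\frac12\varepsilon^{-1/3}\ell,\ 4\varepsilon^{-1/3}\ell]$,*
$$J(x,r)-\Delta_rg(x)=-x\big(\tfrac12+O^*(\varepsilon^{5/6})\big),$$
$$V(x,r)-\Delta_rg(x)=-x\big(\tfrac12+\kappa\varepsilon^{2/3}+O^*(\varepsilon^{5/6})\big).$$

To apply it, put $x_T:=\sqrt T/L^3$ and $p_T:=L^{-2/3}\ln L$. Given a deterministic policy with admissible gaps, let $\tau$ be the first probe time $t$ that either is the last one in $[0,T]$, or satisfies both $Z_t\ge x_T$ and $T-t\le p_TZ_t^2$.

**Proposition 3.6.** *Set $\kappa_J:=0$ and $\kappa_V:=\kappa$. For $Q\in\{J,V\}$, uniformly over such policies,*
$$\mathbb E\big[Q(Z_\tau,T-\tau)-\Delta_{T-\tau}g(Z_\tau)\big]=-\sqrt{T/2\pi}\,\big(\tfrac12+\kappa_QL^{-2/3}+O(L^{-4/5})\big).$$

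*Proof.* Write $\bar x:=\max\{x,x_T\}$. By Lemma 5.1, for large $T$ every admissible gap from depth $x$ satisfies $w\le\bar x^2/L$. In particular,
$$T-\tau\le p_T\max\{Z_\tau,x_T\}^2. \tag{3}$$

Call a cycle from depth $x$ *wild* if the depth increases by more than $\bar x/10$. Its conditional probability is at most
$$e^{-\bar x^2/(200w)}\le400\,(w/x_T^2)\,T^{-1/400}.$$
Completed gaps sum to at most $T$. So the probability that some completed cycle is wild is at most $400L^6T^{-1/400}$.

Let $\mathcal G$ be the event that no completed cycle is wild and $Z_\tau\ge2x_T$. On $\mathcal G$, the depth $x$ at the probe preceding $\tau$ satisfies $x\ge Z_\tau/1.1>x_T$. Since we did not stop there,
$$T-\tau\ge(p_T-1/L)x^2\ge p_TZ_\tau^2/2 .$$
Thus $Z_\tau\le L\sqrt T$ and $u(Z_\tau)=2L+O(\ln L)$. Together with (3), this shows that Proposition 3.5 applies on $\mathcal G$, with $\varepsilon=L^{-1}(1+O(\ln L/L))$.

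By Lemma 5.5 and (3), the integrand is always $O(L^2\max\{Z_\tau,x_T\})$. Since $\mathbb EZ_\tau^2\le T$, the event $\mathcal G^c$ contributes $O(\sqrt T/L)$ to its expectation, and likewise to $\mathbb E(Z_\tau)_+$.

It remains to evaluate $\mathbb E(Z_\tau)_+$. If $Z_\tau\le0$, then $\tau=T$. Therefore
$$\mathbb E(Z_T)_+-\mathbb E(Z_\tau)_+=\mathbb E\big[m_{T-\tau}(Z_\tau)\,\mathbb I\{Z_\tau>0\}\big].$$
By (3) and Hoeffding's inequality, the right side is at most $x_T+\sqrt Te^{-1/(2p_T)}$. Hence $\mathbb E(Z_\tau)_+=\sqrt{T/2\pi}+O(\sqrt T/L)$, and the claim follows. ∎

### 3.2 Upper Bound

Under $w^\star$, every slack $\delta_g$ vanishes. Lemma 3.2 and Propositions 3.4 and 3.6, with $Q=J$, prove part (b).

For the upper bound in (a), follow $w^\star$ until its stopping time $\tau$ and play optimally afterwards. The same three results apply with $Q=V$.

For (d), use Lemma 3.2 at the last probe, with the function $f=g_{\gamma_1}$ of Lemma 5.3. The slack $\delta_f(x,w^\circ(x))$ is zero for $x\le-1$ and nonpositive for large $x$. The finitely many remaining levels receive $O(\sqrt T)$ expected visits. Lemmas 5.1 and 5.3(i) give $h_f(x,a)\le Cx_+$ for $a<w^\circ(x)$, so the terminal term is $O(\sqrt T)$. Since $|f-g|\le Cx_+$, the regret is at most $B_T+O(\sqrt T)$. Part (d) now follows from (a).

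### 3.3 Lower Bound

Apply Lemma 3.2 to the optimal policy of Lemma 3.3. The slack is nonnegative, and the conditional regret after $\tau$ is at least $V(Z_\tau,T-\tau)$. Propositions 3.4 and 3.6 give the lower bound in (a).

For (c), we average over horizons.

**Proposition 3.7.** *Every anytime policy satisfies*
$$\sum_{T=1}^n\big(\mathbb E[R_T]-B_T\big)\ge-Cn^{3/2}(\ln n)^{-9/10}\qquad(n\ge2).$$

*Proof.* We first show that, for all $x\in\mathbb Z$ and $w\ge1$,
$$\frac1w\sum_{a=0}^{w-1}h_g(x,a)\ge-\frac{x_+}2-\frac{Cx_+}{\ln^{9/10}(x_++2)}. \tag{4}$$
We have $h_g(x,0)=0$, and $h_g(x,a)=\delta_g(x,a)-x\ge-x$ for $a\ge1$. This settles $x\le0$ and bounded positive $x$.

For large $x$, let $\bar w:=(1+4\varepsilon\ell)x^2/u$. There are three ranges of $a$.

- If $a\le\bar w$, then (7) gives $h_g(x,a)\ge-(a/x)(u+C)-Cx/u^2$.
- If $\bar w<a\le x^2$, then $\mu(x,a)\ge x\varepsilon^{-3}/2$ by (5), while $|\Delta_ag(x)|\le Cx\varepsilon^{-2}$ by Lemma 5.5. So $h_g(x,a)\ge0$.
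- If $a>x^2$, then $\mu(x,a)\ge c_0a^{3/2}$, because $m_s(x)\ge c_0\sqrt s$ for $s\ge x^2/2$. Lemma 5.5 again gives $h_g(x,a)\ge0$.

The average in (4) is therefore at least $-x(\frac12+C\varepsilon\ell)$, which proves (4).

Now fix a deterministic anytime policy, and let $\tau(T)$ be its last probe time in $[0,T]$. Lemmas 3.2 and 3.3 give
$$\mathbb E[R_T]\ge\mathbb Eg(Z_T)+\mathbb E\,h_g\big(Z_{\tau(T)},T-\tau(T)\big).$$
Sum over $0\le T\le n$, applying (4) to each block on which $\tau(T)$ is constant. We have $\mathbb E(Z_{\tau(T)})_+\le\mathbb E(Z_T)_+=\sqrt{T/2\pi}+O(1)$. Splitting at depth $T^{1/4}$ shows that the error term in (4) has expectation $O(\sqrt TL^{-9/10})$. Proposition 3.4 finishes the proof. ∎

If the limit superior in (c) were below $\kappa$, part (a) would make this sum at most $-c_0n^{3/2}(\ln n)^{-2/3}$ for large $n$, with $c_0>0$ depending on the policy. That is a contradiction. Convergence for $w^\star$ follows from (a) and (b). This completes the proof of Theorem 3.1. ∎

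## 4 Conclusion

The optimal regret of the random walk bandit is now known to within a vanishing fraction of the cost of one late pull. A rule that uses only the last observation attains this accuracy. Knowing the horizon saves a further $(\kappa+o(1))\sqrt{T/2\pi}\,(\ln T)^{-2/3}$, and no anytime policy secures a fixed fraction of that saving at all large horizons. Every constant in the expansion is explicit except $\lambda$, which is characterized by (2) and for which we have no closed form.

## 5 Appendix

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Besides the Hoeffding and Berry–Esseen inequalities, we use two classical results.

- **Cramér's theorem** [6, Ch. VIII]. Uniformly for $0\le t\le n^{1/6}$, $\ \mathbb P(S_n>t\sqrt n)=(1-\Phi(t))\big(1+O((1+t^3)/\sqrt n)\big)$.
- **The Erdős–Turán inequality** [7]. For a probability measure $\nu$ on $\mathbb R/\mathbb Z$, an arc $I$ and an integer $m\ge1$, $\ \big|\nu(I)-|I|\big|\le C\big(1/m+\sum_{k=1}^m|\hat\nu(k)|/k\big)$.

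### 5.1 Missing Details in Algorithm

In this subsection $u=u(x)$, $q:=x^2/w$, and asymptotics are as $x\to\infty$. Let $D:=x\,d/dx$. Equation (1) gives
$$x^2\varphi(\sqrt u)=u^{5/2},\qquad Du=\frac{4u}{u+5}.$$

**Lemma 5.1 (Cost of waiting).** *Uniformly for $q\in[u/2,2u]$,*
$$\frac xw\mu(x,w)=2e^{(u-q)/2}\Big(\frac uq\Big)^{5/2}\Big(1-\frac{10}q+\frac{105}{q^2}+O(u^{-3})\Big).$$
*In particular, if $w=(1+\varepsilon v)x^2/u$ with $|v|\le5\ell$, then*
$$\mu(x,w)=x\,\varepsilon e^v\big(1+O(\varepsilon\ell^2)\big). \tag{5}$$
*For large $x$, all gaps with $|q-u|\le1$ are admissible, and all admissible gaps have $v\le3\ell$.*

*Proof.* The function $\psi(k):=(k_+^3-k_+)/3$ satisfies $\Delta_1\psi(k)=k_+$. Hence $\mu(x,w)=\mathbb E\psi(S_{w+1}-x)$. Integrate the tail of $S_{w+1}$, using Cramér's theorem up to $\ln x$ standard deviations and Hoeffding's inequality beyond. This gives
$$\mu(x,w)=\big(1+O(x^{-1/2})\big)\,\frac{w^{3/2}}3\,\varphi(\sqrt q)\int_0^\infty t^3e^{-t\sqrt q-t^2/2}\,dt .$$
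Expanding $e^{-t^2/2}$ evaluates the integral as $6q^{-2}(1-10/q+105/q^2+O(q^{-3}))$. Both formulas follow.

Since $m_s(x)$ is nondecreasing in $s$, the inequality $\mu(x,w)\le x$ implies admissibility. This covers $|q-u|\le1$. Conversely, summing the inequalities that define $\mathcal W(x)$ shows that admissible gaps satisfy
$$\mu(x,w-2)\le x(1+\ln w).$$
By (5), this fails at $w=\lceil(1+3\varepsilon\ell)x^2/u\rceil$, where the left side is asymptotic to $x\varepsilon^{-2}$. Since $\mathcal W(x)$ is an initial segment, the last claim follows. ∎

**Lemma 5.2 (Drift of a smooth potential).** *Let $\Gamma$ be a fixed linear combination of $\ln u$ and $u^{-2},u^{-1},1,u,u^2$. Let $f$ vanish on $\{x\le0\}$ and equal $x\Gamma(u(x))$ for large $x$. For $1\le w\le x^2$,*
$$\frac xw\Delta_wf(x)=\sum_{k=1}^4\frac{x^{2k-1}f^{(2k)}(x)}{2^kk!\,q^{k-1}}+O\Big(q^{-4}x^9\sup_{[x/2,\,2x]}|f^{(10)}|+u^2e^{-q/20}+x^{-1}\Big).$$
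*Here $x^{2k-1}f^{(2k)}=\prod_{i=1}^{2k-2}(D-i)\,(D+D^2)\Gamma$. For admissible $w$, the last two errors are $O(x^{-c_0})$.*

*Proof.* On $\{|S_w|\le x/2\}$, expand $f(x+S_w)$ to order nine. Odd moments of $S_w$ vanish, $\mathbb ES_w^2=w$, and $\mathbb ES_w^{2k}=(2k-1)!!\,w^k+O(w^{k-1})$ for $k\ge2$.

Both $f(x+S_w)$ and its Taylor polynomial are $O(xu^2(1+|S_w|/x)^{10})$. By the Cauchy–Schwarz and Hoeffding inequalities, their contributions from $\{|S_w|>x/2\}$ are $O(xu^2e^{-q/16})$. Multiplying by $x/w=q/x$ gives the formula. Admissible gaps have $q\ge u-O(\ln u)$ by Lemma 5.1. ∎

Define $g_\gamma(x):=x(G(u)+\gamma/u)$ for $x\ge1$, and $g_\gamma(x):=0$ otherwise. Put $\omega(x,w):=w/(xu^3)$.

**Lemma 5.3 (Approximate solutions).**

*(i) For fixed $\gamma$ and $1\le w\le x^2$,*
$$\frac xw\Delta_wg_\gamma(x)=u+\frac32+\frac u{2q}+O\Big(\frac1u+\frac u{q^2}+u^2e^{-q/20}\Big).$$

*(ii) There is $\gamma_0$ such that $\delta_0:=\delta_{g_{\gamma_0}}$ has the following properties. For every $x\ge1$, all admissible gaps satisfy $\delta_0\ge-C\omega$, and at least one satisfies $\delta_0\le C\omega$. An admissible gap with $\delta_0=O(x/u^2)$ has $q=u+O(u^{-1/2})$.*

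*(iii) There is $\gamma_1$ such that $\delta_{g_{\gamma_1}}(x,w^\circ(x))\le0$ for all large $x$.*

*Proof.* Differentiation gives $DG=2u-5+\frac{5}{2(u+5)}$. Therefore
$$F:=\tfrac12xg_\gamma''=u+\frac32-\frac{75}{4u}+O(u^{-2}).$$
The function $F$ is rational in $u$, and $\gamma$ contributes $-2\gamma/u^2+O(u^{-3})$ to it. The terms $k=2,3,4$ of Lemma 5.2 are, respectively,
$$\frac{2u-9+O(1/u)}{4q},\qquad\frac{u+O(1)}{q^2},\qquad O(u/q^3).$$
This proves (i).

Write $q=u+s$. For $|s|\le1$, the same expansion gives
$$\frac xw\Delta_wg_\gamma=u+2-\frac{20+s/2}u+O(u^{-2}).$$
Subtract it from $\frac xwc=q+\frac xw\mu$, using Lemma 5.1 and retaining one more order. Uniformly for $|s|\le1$,
$$\frac xw\delta_{g_\gamma}=\chi(s)+\frac{\chi_1(s)}u+\frac{\chi_2(s)+2\gamma}{u^2}+O(u^{-3}), \tag{6}$$
where
$$\chi(s)=s+2e^{-s/2}-2,\qquad\chi_1(s)=20+\frac s2-(20+5s)e^{-s/2},$$
and $\chi_2$ is smooth and independent of $\gamma$.

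Now $\chi(s)=s^2/4+O(s^3)$, $\chi(s)\ge c_0s^2$ on $[-1,1]$, and $\chi_1(0)=0$. So the minimum of (6) over $|s|\le1$ is
$$\big(\chi_2(0)+2\gamma-\chi_1'(0)^2\big)u^{-2}+O(u^{-3}).$$
Choose $\gamma_0$ to cancel the first term. Rounding $w$ to an integer moves $s$ by only $O(u^2/x^2)$.

Next consider admissible gaps with $|s|\ge1$. Part (i) gives $\frac xw\Delta_wg_{\gamma_0}\le u+2+o(1)$. If $s\le3$, Lemma 5.1 yields
$$\frac xw\delta_0\ge s+(2-o(1))e^{-s/2}-2-o(1)\ge c_0 .$$
If $s\ge3$, then $\frac xw\delta_0\ge s-2-o(1)$. In both cases $\delta_0\ge c_0x/u$.

This proves the two inequalities in (ii) for large $x$. Enlarging $C$ covers the finitely many other pairs $(x,w)$. It also shows that $\delta_0=O(x/u^2)$ forces $|s|\le1$, and then (6) gives $s^2=O(1/u)$.

For (iii), choose $\gamma_1$ with $\chi_2(0)+2\gamma_1<0$, and evaluate (6) at $s=O(u^2/x^2)$. ∎

**Proposition 5.4 (Exact solution).** *Equation (2), with its side conditions, has a unique solution $(g,\lambda)$. It satisfies*
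$$g(x)=g_{\gamma_0}(x)+\lambda x+O(x/u^2),\qquad x^2/w^\star(x)=u+O(u^{-1/2}).$$
*Moreover, for $1\le w\le x^2$,*
$$\Delta_wg(x)=\frac wx\Big(u+\frac32+\frac u{2q}+O\Big(\frac1u+\frac u{q^2}+u^2e^{-q/20}\Big)\Big)+O\Big(\frac x{u^2}\Big). \tag{7}$$

*Proof.* All functions on $\mathbb Z$ below vanish on $\{x\le0\}$. Inequalities refer to $x\ge1$ and admissible $w$.

*A barrier.* The function $x/u^2$ is strictly concave for large $x$. Extend it from there to a strictly concave function $b_0$ on $[1,\infty)$, and set $b:=(b_0+A)\,\mathbb I\{x\ge1\}$ with $A\ge0$.

By Lemma 5.2, $\Delta_wb\le-3\omega$ beyond a threshold that does not depend on $A$. Finitely many pairs $(x,w)$ remain. If $w<x$, strict concavity gives $\Delta_wb<0$. If $w\ge x$, then $\mathbb P(x+S_w\le0)>0$, so $\Delta_wb<0$ once $A$ is large. For a suitable $A$ we thus have
$$b>0,\qquad b=O(x/u^2),\qquad\Delta_wb\le-c_0\omega .$$
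Convexity and Lemma 5.2 give $0\le\Delta_w(x_+)\le C\omega$. Hence $\bar b:=x_++Cb$ satisfies $\Delta_w\bar b<0$ for large $C$.

*Solutions on $\{x\ge1\}$.* Consider the monotone operator
$$\mathcal Tf(x):=\max_{w\in\mathcal W(x)}\{P^wf(x)-c(x,w)\}.$$
Fix $\alpha\in\mathbb R$ and put $f^\pm:=g_{\gamma_0}+\alpha x_+\pm C_\alpha b$. For large $C_\alpha$, Lemma 5.3(ii) gives $f^-\le\mathcal Tf^-$ and $\mathcal Tf^+\le f^+$. The iterates of $f^-$ therefore increase to a limit $f_\alpha\le f^+$. This limit is a fixed point, since $\mathcal Tf(x)$ depends continuously on finitely many values of $f$.

*Comparison.* Suppose $f\le\mathcal Tf$, $\tilde f\ge\mathcal T\tilde f$ and $f-\tilde f=o(x)$. Then $f\le\tilde f$. Otherwise $(f-\tilde f)/\bar b$ attains a maximum $t>0$ at some $x$, and
$$f(x)\le\mathcal T(\tilde f+t\bar b)(x)<\tilde f(x)+t\bar b(x)=f(x).$$
It follows that $f_\alpha$ is the only fixed point of the form $x(G(u)+\alpha+o(1))$. It also follows that
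$$f_\alpha+tx_+\le f_{\alpha+t}\le f_\alpha+t\bar b\qquad(t\ge0).$$
So $\alpha\mapsto f_\alpha(1)$ is a continuous increasing bijection of $\mathbb R$.

*The boundary.* Equation (2) is automatic for $x\le-1$, and at $x=0$ it reads $g(1)=1$. This determines $\lambda$ and $g=f_\lambda$, and the bounds $f^\pm$ give the expansion of $g$.

For $w\le x^2$ we have $P^wb(x)=O(x/u^2)$. Lemmas 5.2 and 5.3(i) now give (7). Finally, $\delta_g(x,w^\star(x))=0$ implies $\delta_0(x,w^\star(x))=O(x/u^2)$, and Lemma 5.3(ii) gives the estimate on $w^\star$. ∎

**Lemma 5.5 (Crude bounds).** *Each of $V(x,r)$, $J(x,r)$ and $|\Delta_rg(x)|$ is at most $C(x_++\sqrt r)\ln^2(x_++r+2)$.*

*Proof.* The bound on $\Delta_rg$ follows from $|g(x)|\le Cx_+\ln^2(x_++2)$.

If $a+1\in\mathcal W(x)$, then Lemma 5.1 and its proof give $a\le Cx_+^2$ and $\mu(x,a)\le Cx_+\ln(x_++2)$. Hence $|h_g(x,a)|\le Cx_+\ln^2(x_++2)$. Apply Lemma 3.2 to $w^\star$ at its last probe, and use $\mathbb E(Z_\tau)_+\le x_++\sqrt r$. This bounds $J$, and $0\le V\le J$. ∎

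### 5.2 Missing Details in Evaluating the Terminal Term

Fix $x,r,y$ as in Proposition 3.5. From now on $u,\varepsilon,\ell$ refer to this initial depth $x$. A quantity is *negligible* if it is $O(\varepsilon^A)$ for every $A$. Put
$$d:=\lceil\ell^3\rceil,\qquad n:=\lfloor y\rfloor-d,\qquad n':=n+2d,$$
so that $n'=O^*(\varepsilon^{-1/3})$.

We will approximate the time of the $k$-th probe, in units of $x^2/u$, by
$$\Theta_k(a,z):=\sum_{j\le k}a_j\prod_{i<j}\rho(a_i,z_i),\qquad\rho(a_i,z_i):=\Big(1+z_i\sqrt{\varepsilon a_i/2}+\varepsilon a_i/2\Big)^2 .$$
Here $a\in(0,2]^{n'}$ records the relative gaps and $z$ records the noise. Write $\Theta_k(z)$ when every $a_i$ equals $1$.

If $\max_i|z_i|=O(\ell)$, all the products are $1+O^*(\varepsilon^{1/6})$. For $i\le k$, this has two consequences.

- **(P1)** $\partial\Theta_k(z)/\partial z_i=\sqrt{2\varepsilon}\,(k-i)(1+O^*(\varepsilon^{1/6}))$.
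- **(P2)** Changing $a_i$ to $a_i'\in[\frac12,2]$ changes $\Theta_k(a,z)$ by $(a_i'-a_i)(1+O^*(\varepsilon^{1/6}))$. Indeed, $|\sqrt{a_i'}-\sqrt{a_i}|\le2|a_i'-a_i|$, so each summand after the $i$-th changes by $O(\sqrt\varepsilon\,\ell\,|a_i'-a_i|)$.

Call a real or complex vector $z$ *typical* if its coordinates are $O(\ell)$ and its partial sums are $O(\ell\sqrt n)$, with fixed implied constants. A standard Gaussian vector is typical outside a negligible event. Define
$$W_j:=\sqrt{2\varepsilon}\sum_{i\le j}(n+1-i)z_i,\qquad W:=W_n .$$
For typical $z$, we have $\prod_{i<j}\rho(1,z_i)=1+\sqrt{2\varepsilon}\sum_{i<j}z_i+O^*(\varepsilon^{2/3})$. Summing over $j$ gives
$$\Theta_k(z)=k+W+O^*(\varepsilon^{1/3})\quad(n\le k\le n'),\qquad W=O(\ell^{5/2})=o(d). \tag{8}$$
For standard Gaussian $z$, the variance $\sigma^2$ of $W$ is of order $\ell^3$. Finally, define the probe count
$$K_t(z):=n+\#\{n<k\le n':\ \Theta_k(z)\le t\}.$$

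**Lemma 5.6 (Mean probe count).** *If $z$ is standard Gaussian and $|t-y|\le1$, then*
$$\mathbb EK_t(z)=t+\frac\varepsilon4(t^2-t)-\frac12+O^*(\varepsilon).$$

*Proof.* Write $\rho_i:=\rho(1,z_i)$ and $Y:=(t-\Theta_n)/\prod_{i\le n}\rho_i$. Then $\Theta_{n+m}\le t$ exactly when $\Theta_m'\le Y$, where $\Theta_m':=\Theta_m(z_{n+1},z_{n+2},\dots)$ is independent of $Y$.

*Smoothness of $Y$.* Decompose $(z_1,\dots,z_n)=z^\perp+\zeta\mathbf e$, where $\mathbf e$ is the unit vector proportional to $(n+1-i)_i$. Then $W=\sigma\zeta$. At a negligible cost in total variation, condition $z^\perp$ to be typical and give $\zeta$ the density proportional to $(\varphi(\zeta)-\varphi(\ell))_+$.

Fix $z^\perp$. On the complex disc $|\zeta|\le2\ell$, the vector $z^\perp+\zeta\mathbf e$ is typical. So $Y$ is analytic there, and equals $t-n-\sigma\zeta+O^*(\varepsilon^{1/3})$. Cauchy's estimates give
$$Y'=-\sigma+o(1),\qquad Y''=o(1)\qquad(|\zeta|\le\ell+1).$$
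Consequently $Y$ takes values in $[1,2d]$ and has a density that is bounded and Lipschitz, with absolute constants.

Both $\mathbb E\rho_i$ and $\mathbb E\rho_i^2$ are $1+O(\varepsilon)$ for $i>n$. For $m\le2d$, the first two moments of $\Theta_m'-m$ are therefore $O^*(\varepsilon)$. Taylor's formula gives $\mathbb P(Y\ge\Theta_m')=\mathbb P(Y\ge m)+O^*(\varepsilon)$. Summing over $m$,
$$\mathbb EK_t=n+\mathbb E\lfloor Y\rfloor+O^*(\varepsilon).$$

*The fractional part.* For an integer $k\ge1$, deform the contour in $\int_{-\ell}^\ell e^{2\pi ikY(\zeta)}\varphi(\zeta)\,d\zeta$ to the other three sides of the rectangle whose lower side has $\operatorname{Im}\zeta=-1$. On this rectangle, $\operatorname{Im}Y\ge\sigma|\operatorname{Im}\zeta|/2$. The integral is thus $O(e^{-\pi\sigma}+e^{-\ell^2/2})$, which is negligible uniformly in $k$. By the Erdős–Turán inequality, $\mathbb E\lfloor Y\rfloor$ differs negligibly from $\mathbb EY-\frac12$.

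*The mean.* Up to a negligible error, we may compute $\mathbb EY$ with independent Gaussians $z_i$ conditioned on $|z_i|\le\ell$. Then $\nu:=\mathbb E\rho_i^{-1}=1+\varepsilon/2+O^*(\varepsilon^2)$, and
$$\mathbb EY=t\nu^n-\sum_{k=1}^n\nu^k=t-n+\frac\varepsilon2\Big(tn-\frac{n(n+1)}2\Big)+O^*(\varepsilon).$$
Since $t-n=O^*(1)$, the bracket equals $(t^2-t)/2+O^*(1)$. ∎

**Proof of Proposition 3.5.** Applying (7) with $w=r$ and $q=u/y$ gives
$$\frac{\Delta_rg(x)}x=y+\frac{3\varepsilon y}4+\frac{\varepsilon y^2}4+O^*(\varepsilon). \tag{9}$$
We compute $J/x$ and $V/x$ in five steps.

*Step 1: Normalizing the cost of a probe.* Consider a policy with gaps $w_1,w_2,\dots$, probe times $t_j=w_1+\dots+w_j$, and observed depths $x_j$, where $x_0=x$. If necessary, continue it fictitiously past the horizon with gaps of length one. Define $a_j$ and $v_j$ by
$$w_j=a_jx_{j-1}^2/u,\qquad a_j=1+\varepsilon v_j .$$

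Call cycle $j$ *regular* if $|x_j-x_{j-1}|\le\ell\sqrt{w_j}$. This fails with conditional probability at most $2e^{-\ell^2/2}$. We consider policies that have $v_j\le4\ell$ as long as all earlier cycles were regular. Along $j\le n'$ regular cycles,
$$x_j/x=1+O^*(\varepsilon^{1/6}),\qquad u(x_j)=u+O^*(\varepsilon^{1/6}).$$
By induction and Lemma 5.1, this class includes every policy with admissible gaps. By Proposition 5.4, the rule $w^\star$ has $v_j=O^*(\varepsilon^{1/6})$. By (5),
$$\mu(x_{j-1},w_j)/x_{j-1}=\varepsilon e^{v_j}\big(1+O^*(\varepsilon^{1/6})\big)\qquad(-\ell\le v_j\le4\ell). \tag{10}$$

Define a law $\hat{\mathbb P}$ on the first $n'$ cycles by conditioning each increment to be regular and weighting it by $x_j/x_{j-1}$. By symmetry of the increment, this is a probability kernel. Set
$$\mathcal C:=\hat{\mathbb E}\sum_{j\le n'}\Big(\mathbb I\{t_j\le r\}+\frac{\mu(x_{j-1},\min\{w_j,(r-t_{j-1})_+\})}{x_{j-1}}\Big).$$
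The $j$-th summand is the conditional expected regret of cycle $j$ divided by $x_{j-1}$, and it is $O(\varepsilon^{-3})$. The weights of the earlier cycles multiply to $x_{j-1}/x$. Hence the expected regret divided by $x$ is at least $\mathcal C$, up to a negligible error.

Equality holds, up to a negligible error, under two conditions: $\hat{\mathbb P}(t_{n'}\le r)$ is negligible, and the policy follows $w^\star$ after the first irregular cycle and after cycle $n'$. Indeed, Lemma 5.5 and Cauchy–Schwarz then bound the omitted regret by $x$ times a negligible quantity.

*Step 2: Coupling with Gaussians.* Under $\hat{\mathbb P}$, generate the $j$-th increment by applying its conditional quantile function to $\Phi(N_j)$, where $N_1,N_2,\dots$ are independent standard Gaussians. Put $\beta_j:=\sqrt{w_j}/x_{j-1}=\sqrt{\varepsilon a_j/2}$.

Suppose $w_j\ge x$. By Berry–Esseen, the conditional distribution function of $(x_j-x_{j-1})/\sqrt{w_j}$ at a point $|t|\le\ell/2+1$ is
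$$\Phi(t)-\beta_j\varphi(t)+O\big(x^{-1/2}+e^{-\ell^2/2}\big)=\Phi(t-\beta_j)+O(\varepsilon\ell\,\varphi(t)).$$
When $|N_j|\le\ell/2$, the normalized increment is therefore $N_j+\beta_j+O(\varepsilon\ell)$, and
$$(x_j/x_{j-1})^2=\rho(a_j,N_j)+O^*(\varepsilon^{3/2}).$$
This also holds if $w_j<x$, because $\beta_j$ is then negligible. Since $(n')^2\varepsilon^{3/2}=O^*(\varepsilon^{5/6})$, outside a negligible event we have
$$\hat t_k:=t_ku/x^2=\Theta_k(a,N)+O^*(\varepsilon^{5/6})\qquad(k\le n').$$

For a deterministic policy, $v_j$ is measurable with respect to $\mathcal F_{j-1}:=\sigma(N_1,\dots,N_{j-1})$. Conversely, any $\mathcal F_{j-1}$-measurable choice of gaps is realized by a randomized policy. After each regular cycle, that policy samples $N_j$ from its conditional law given the observed increment.

*Step 3: Absorbing the gaps into the noise.* Put $\bar v_j:=\max\{v_j,-\ell\}$ and $z:=N+\eta$, where
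$$\eta_j:=\frac{\sqrt{\varepsilon/2}\;\bar v_j}{n+1-j}\quad(j\le n),\qquad\eta_j:=0\quad(j>n).$$
Outside a negligible event, $N$ and $z$ are typical. By (P2), replacing $v$ with $\bar v$ can only increase $\Theta_k$. Applying (P2) again,
$$\hat t_k\le\Theta_k(N)+\varepsilon\sum_{j\le k}\bar v_j+O^*(\varepsilon^{5/6}).$$
For $n\le k\le n'$, (P1) gives
$$\Theta_k(z)-\Theta_k(N)=\varepsilon\sum_{j\le n}\bar v_j\frac{k-j}{n+1-j}\big(1+O^*(\varepsilon^{1/6})\big)=\varepsilon\sum_{j\le k}\bar v_j+O^*(\varepsilon^{5/6}).$$
So $\hat t_k\le\Theta_k(z)+\alpha$ for a deterministic $\alpha=O^*(\varepsilon^{5/6})$. In particular, (8) shows that the first $n$ cycles end before the horizon. Using (10), we obtain
$$\mathcal C\ge\hat{\mathbb E}\Big[K_{y-\alpha}(z)+\varepsilon(1-\alpha')\sum_{j\le n}e^{\bar v_j}\Big]-O^*(\varepsilon) \tag{11}$$
for a deterministic $\alpha'=O^*(\varepsilon^{1/6})$. Indices with $v_j<-\ell$ contribute at most $n\varepsilon^2$ to the bracket, which the error term absorbs.

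Call a policy *moderate* if $v_j\ge-\ell$ for all $j\le n'$ and $v_j\le1$ for $n<j\le n'$. For such a policy we also have $\hat t_k\ge\Theta_k(z)-\alpha$. Hence $t_{n'}>r$ outside a negligible event, and the reverse of (11) holds with the signs of $\alpha$, $\alpha'$ and the error reversed.

*Step 4: Removing the shift.* Let $M:=\sum_j\eta_jz_j$, and define $\tilde{\mathbb P}$ by
$$\frac{d\hat{\mathbb P}}{d\tilde{\mathbb P}}=\Lambda:=\exp\Big(M-\frac12\sum_j\eta_j^2\Big).$$
Under $\tilde{\mathbb P}$, each $z_j$ is standard Gaussian and independent of $\mathcal F_{j-1}$. Since $\sum_j\eta_j^2=O(\varepsilon\ell^2)$ surely, $M$ is centered and sub-Gaussian with variance proxy $O(\varepsilon\ell^2)$. Therefore $\tilde{\mathbb E}|\Lambda-1-M|=O^*(\varepsilon)$. Outside an event negligible under both laws, $M$ and $\Lambda-1$ are $O^*(\varepsilon^{1/2})$.

Let $t=y\pm\alpha$. By (8), $K_t(z)=\lfloor y-W\rfloor$ unless $z$ is atypical or $y-W$ lies within $O^*(\varepsilon^{1/3})$ of an integer. These events have $\tilde{\mathbb P}$-probability $O^*(\varepsilon^{1/3})$. Since $0\le K_t-n\le2d$,
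$$\hat{\mathbb E}K_t=\tilde{\mathbb E}K_t+\tilde{\mathbb E}[MK_t]+O^*(\varepsilon)=\tilde{\mathbb E}K_t+\tilde{\mathbb E}\big[M\lfloor y-W\rfloor\big]+O^*(\varepsilon^{5/6}).$$

Given $\mathcal F_{j-1}$, the variable $W-W_{j-1}$ is a centered Gaussian with variance $s_j:=2\varepsilon\sum_{i=1}^{n+1-j}i^2$. Its covariance with $z_j$ is $\sqrt{2\varepsilon}\,(n+1-j)$. Also, $\frac d{dt}\mathbb E\lfloor t-\sqrt s\,\zeta\rfloor=\theta_s(t)$ for a standard Gaussian $\zeta$. Gaussian integration by parts now yields
$$\tilde{\mathbb E}\big[\eta_jz_j\lfloor y-W\rfloor\,\big|\,\mathcal F_{j-1}\big]=-\varepsilon\bar v_j\vartheta_j,\qquad\vartheta_j:=\theta_{s_j}(y-W_{j-1}).$$

Insert this and Lemma 5.6 into (11). After enlarging $\alpha'$ to absorb $\Lambda-1$ in the exponential terms, we get
$$\mathcal C\ge y+\frac\varepsilon4(y^2-y)-\frac12+\varepsilon\sum_{j\le n}\tilde{\mathbb E}\big[(1-\alpha')e^{\bar v_j}-\bar v_j\vartheta_j\big]-O^*(\varepsilon^{5/6}). \tag{12}$$
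For moderate policies the reverse inequality holds, with $1+\alpha'$ and a positive error.

*Step 5: Optimizing.* Up to negligible errors,
$$\tilde{\mathbb E}\vartheta_j=1,\qquad\tilde{\mathbb E}[\vartheta_j\ln\vartheta_j]=H(s_j).$$
Indeed, if $s_j\ge\sigma^2/2$, then $\theta_{s_j}-1$ is uniformly negligible. Otherwise $W_{j-1}$ has variance at least $\sigma^2/2$, so its density modulo one differs negligibly from $1$.

We have $m^3/3\le\sum_{i\le m}i^2\le(m+1)^3/3$. Since $H$ is nonincreasing and $H(s)\le\ln(1+s^{-1/2})$, comparison with an integral gives
$$\varepsilon\sum_{j\le n}H(s_j)=\varepsilon\int_0^\infty H(2\varepsilon m^3/3)\,dm+O^*(\varepsilon)=\kappa\varepsilon^{2/3}+O^*(\varepsilon).$$
Also $\varepsilon n=\varepsilon y+O^*(\varepsilon)$. We now apply (12) to three policies.

First, $w^\star$ is moderate and has $v_j=O^*(\varepsilon^{1/6})$. Its sum term in (12) is $\varepsilon y+O^*(\varepsilon^{5/6})$. Comparing with (9) proves the formula for $J$.

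Second, take the optimal policy of Lemma 3.3. For every real $v$ and every $\vartheta>0$,
$$(1-\alpha')e^v-v\vartheta\ge\vartheta-\vartheta\ln\vartheta+\vartheta\ln(1-\alpha').$$
Its sum term is therefore at least $\varepsilon y-\kappa\varepsilon^{2/3}-O^*(\varepsilon^{5/6})$. This proves the lower bound on $V$.

Third, choose $v_j=\max\{\ln\vartheta_j,-\ell\}$ for $j\le n$, and $v_j=0$ for $n<j\le n'$. Round each gap up, which changes $v_j$ negligibly. Switch to $w^\star$ after an irregular cycle or after cycle $n'$. Since $\vartheta_j\le1+(2\varepsilon)^{-1/2}$, this is a moderate policy in the class of Step 1, and Step 2 shows how to implement it. Up to a negligible error,
$$(1+\alpha')e^{v_j}-v_j\vartheta_j\le(1+\alpha')\vartheta_j-\vartheta_j\ln\vartheta_j+2\varepsilon .$$
Its sum term is thus at most $\varepsilon y-\kappa\varepsilon^{2/3}+O^*(\varepsilon^{5/6})$, which proves the upper bound on $V$. ∎
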